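# Genetic algorithms with coarsening crossover: reaching the Karmarkar–Karp bound on random number partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convergence speed of the genetic algorithm (GA) with Boltzmann reduction on the problem of partitioning $l$ uniform random numbers, encoded with one bit per number. The GA uses geometric cooling, negligible mutation, and a one-point crossover whose cut points are thinned out on a fixed timetable. We prove that for every constant $C$ it reaches discrepancy $l^{-C\log l}$, with high probability, in polynomially many evaluations. For large $C$ this is below the expected discrepancy of Karmarkar–Karp differencing. On random integers of $\Theta(\log^2 l)$ bits it finds an exact optimum in polynomially many evaluations. We also prove two lower bounds for polynomial budgets. Logarithmic or polynomial cooling cannot go below $l^{-O(1)}$. With mutation probability $\Theta(1/l)$, neither simulated annealing nor the GA without crossover goes below $l^{-O(\log\log l)}$ under any non-increasing schedule fixed in advance.

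*Keywords:* Genetic algorithms; Simulated annealing; Reduction operator; Cooling schedule; Number partitioning; Convergence speed

## 1. Introduction

Lozano, Larrañaga, Graña and Albizuri [9] added to the GA a reduction operator that draws the next population from parents and children according to a Boltzmann distribution. They showed that this hybrid of GAs and simulated annealing (SA) converges to the optimum under every schedule that decreases to zero. They left open how the speed depends on the schedule, and how diversity is preserved. Behind both questions lies a larger one: can the hybrid do something, in feasible time and on a natural problem, that SA cannot?

We answer this for *number partitioning*. Given $a_1,\dots,a_l$ independent and uniform on $[0,1]$, one seeks $x\in\{-1,1\}^l$ with small *discrepancy* $|\sum_j a_jx_j|$. The differencing method of Karmarkar and Karp [8] has expected discrepancy $l^{-\Theta(\log l)}$ [22], and no polynomial algorithm is known that improves the order of this exponent. Vafa and Vaikuntanathan [19] rule out $2^{-\log^{3+\epsilon}l}$ under a lattice assumption. Further evidence of hardness is given in [4, 11].

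The problem is a standard example of the failure of general search heuristics. Johnson et al. [7] found experimentally that SA is far behind differencing. Ruml et al. [15] closed the gap in experiments by changing the encoding, with their best encodings using differencing as a decoder. Mertens [12] argued that the problem behaves like a search in an unsorted list of random numbers. Berretta and Moscato [1] posed it as an open challenge for evolutionary computation.

On the rigorous side, Witt [21] proved that a mutation-based algorithm reaches discrepancy $O((\log l)/l)$ in polynomial time. We know of no published superpolynomially small bound for a GA or SA with the direct encoding. Superpolynomial gains from crossover are known in other settings [6, 16, 17], where the separating functions or instances are specially chosen.

In this paper we prove that the GA of [9], with one change to its crossover, reaches $l^{-C\log l}$ for every $C$ in polynomially many evaluations. The change is that every second admissible cut point is withdrawn at fixed intervals. The algorithm never sees a number $a_j$ or a partial sum. More generally, $N$ evaluations give discrepancy $\exp(-\Omega(\log N\cdot\log(l/\log N)))$, for $N$ between a fixed polynomial and a small exponential. Mutation is taken to be negligible, and the degrees of our polynomials are large.

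We then show that logarithmic and polynomial schedules cannot reach superpolynomial accuracy in polynomial time. We also show that SA and the GA without crossover, at the standard mutation rate, stay superpolynomially far from the Karmarkar–Karp bound.

The mechanism is a form of Holland's building-block idea [5]. Selection sees only the total sum. Crossover keeps the blocks between cut points independent, so selection is forced to narrow the distribution of each block sum separately. This uses up diversity. When two blocks merge, their distributions are convolved, and the diversity is restored.

The resulting tree of merges is the one used by the list algorithms of Wagner [20], Flaxman and Przydatek [3] and Lyubashevsky [10], which sort and match partial sums. We claim no improvement over such specialised methods. The new point is that blind variation and selection carry out this computation.

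Three other ideas are borrowed. Approximate independence under weak selection is classical in population genetics [13]. Rattray [14] studied Boltzmann selection on subset sum by the methods of statistical mechanics. Suzuki [18] varied the crossover along with the selection pressure.

Section 2 describes the algorithm and Section 3 sets up the model. Section 4 proves the upper bounds and Section 5 the lower bounds. Conclusions follow, and the Appendix contains two Fourier estimates.

## 2. GA with reduction operator and coarsening crossover

An individual is a string $x\in\{-1,1\}^l$. Its fitness is $F(x)=F_0-S(x)^2/2$, where $S(x)=\sum_j a_jx_j$ and $F_0$ is a constant.

The reduction operator is that of Eq. (1) in [9]. It makes $n$ independent draws from the *extended population* of $n$ parents and $n$ children. Each draw chooses $x$ with probability proportional to

$$\exp(F(x)/c_k). \tag{1}$$

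The positions are divided into consecutive *blocks*, and crossover cuts only between blocks. Fig. 1 gives the algorithm.

```
Draw the n individuals of P_0 independently and uniformly
Divide the positions into 2^J blocks whose lengths differ by at most 1
for k = 0, ..., JK-1 do
   do n/2 times
      Draw two parents independently and uniformly from P_k
      Draw uniformly a boundary between two blocks
      Exchange the tails at this boundary and keep both children
   Apply the reduction operator at temperature c_k to obtain P_{k+1}
   if K divides k+1 then merge blocks 1 and 2, blocks 3 and 4, ...
```

*Fig. 1. The GA with coarsening crossover.*

The parameters are determined by an even integer $L$ and an integer $J$ satisfying

$$l\le L\le e^{\beta l},\qquad 1\le J\le \tfrac16\log_2(l/\log L), \tag{2}$$

where $\beta>0$ is a small absolute constant. We set

$$n=L^{62},\qquad K=L^{20},\qquad (1+h)^K=L^2,\qquad c_k=\frac{l}{3\cdot 2^J h}\,(1+h)^{-k}. \tag{3}$$

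A run makes at most $L^{83}$ evaluations. We have not tried to reduce the exponents.

The algorithm in [9] also has bitwise mutation and fitness-proportional selection of parents. If $p_m\le L^{-90}$ and $F_0\ge L^{90}$, adding these changes the law of the run by $o(1)$ in total variation, by a union bound over all bits and all draws of a parent. The theorems of Section 4 therefore hold for that version too.

## 3. Formalisation

In the *real model* the $a_j$ are independent and uniform on $[0,1]$. In the *integer model* the numbers $Qa_j$ are independent and uniform on $\{1,\dots,Q\}$. In the latter, a string with $|QS(x)|\le1$ is called *perfect*. It is optimal, because the parity of $QS(x)$ does not depend on $x$.

Logarithms are natural unless a base is shown. "With high probability" (w.h.p.) means with probability $1-o(1)$ over the instance and the run, as $l\to\infty$. Estimates are uniform in $L$ and $J$. For a population $P$, we write $P(f)$ for the average of $f$ over its individuals. Put

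$$\eta=l^{-2/5},\qquad \delta=L^{-15}.$$

The run consists of stages $p=0,\dots,J-1$, each of $K$ generations. Stage $p$ has $m=2^{J-p}$ blocks, and $2\le m\le l^{1/6}$.

Each stage has a deterministic scale $\sigma_p$. We start from $\sigma_0^2=l/(3\cdot2^J)$ and define, within stage $p$,

$$h_k=\frac{\sigma_p^2}{c_{pK+k}},\qquad \tau_k=1+\sum_{r<k}h_r,\qquad \sigma_{p+1}=\sigma_p\sqrt{2/\tau_K}.$$

Write $h_0=q_ph$, so that $\tau_k=1+q_p((1+h)^k-1)$. Then $q_0=1$ and $q_{p+1}=2q_pL^2/\tau_K\in[2,3]$. Hence, for large $l$,

$$L\le\tau_{K/2}\le3L,\qquad L^2\le\tau_K\le3L^2,\qquad h_k(mL)^2\le\delta. \tag{4}$$

The value $\tau_K^{(p)}$ of $\tau_K$ in stage $p$ does not depend on $J$, and

$$\sigma_J=\sqrt{l/3}\;\prod_{p<J}\big(\tau_K^{(p)}\big)^{-1/2}\le\sqrt{l/3}\;L^{-J}. \tag{5}$$

Let $S_b(x)$ be the part of $S(x)$ contributed by block $b$. The following property will pass from each stage to the next.

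**Definition.** A population $P$ is *$(\sigma,B)$-regular* for a division into $m$ blocks if there are reals $\gamma_1,\dots,\gamma_m$ with sum zero such that each variable $u_b=(S_b-\gamma_b)/\sigma$ satisfies:

- (R1) $|u_b|\le L$ for every individual of $P$;
- (R2) $P(u_b^2)\le3$;
- (R3) $|P(e^{itu_b})-e^{-t^2/2}|\le\eta\,(e^{-t^2/8}+L^{-2})$ for $|t|\le B\sigma$.

Condition (R3) expresses diversity. It says that the block sums are smoothly spread even on scales much finer than $\sigma$.

## 4. Convergence speed

**Theorem 1.** *In the real model, with parameters satisfying (2) and (3), the final population w.h.p. contains an individual with*

$$|S(x)|\le\sqrt l\;L^{-J}.$$

With $J$ as large as (2) allows, this bound is $\exp(-\Omega(\log L\cdot\log(l/\log L)))$. Taking $L$ to be about a large fixed power of $l$ gives $l^{-C\log l}$, for any prescribed $C$, in polynomially many evaluations.

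**Theorem 2.** *There is a constant $\beta'>0$ with the following property. In the integer model let $Q=2^\kappa$, where $4\log_2l\le\kappa\le\beta'l$. For suitable $L$ and $J$, depending only on $l$ and $\kappa$, the algorithm w.h.p. finds a perfect partition within*

$$l^{O(1)}\exp\big(O(\kappa/\log(l/\kappa))\big)$$

*evaluations.*

This is polynomial for $\kappa=O(\log^2l)$, and it is $Q^{o(1)}$ whenever $\log l\ll\kappa\ll l$. Perfect partitions exist w.h.p. up to $\kappa\approx l$ [2].

Both theorems follow from one proposition.

**Proposition 3.** *Assume (2) and (3), and let $Q$ satisfy $10L\le Q\sigma_J\le18L^2$. In the real model, and in the integer model with this $Q$, the final population is w.h.p. $(\sigma_J,1.7Q)$-regular for the division into one block.*

Put $B_0=2Q$ and $B_{p+1}=B_p-L^2/\sigma_p$. Since $\sigma_{p+1}\le\sqrt2\,\sigma_p/L$, we have $\sum_{p<J}L^2/\sigma_p\le3L/\sigma_J\le0.3Q$. Together with (4) and (5), this gives

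$$B_J\ge1.7Q,\qquad Q\le L^{4J},\qquad 2L^2\le B_p\sigma_p\le e^{L}\quad(p<J). \tag{6}$$

We show by induction that the population after $p$ stages is $(\sigma_p,B_p)$-regular. Section 4.1 starts the induction. Sections 4.2–4.4 follow one stage, and Section 4.5 treats the merge.

### 4.1. Sampling errors and the initial population

Let $\mathcal G$ consist of the complex multiples of the functions

$$u^d\exp(-\alpha u^2+\theta u+itu),\qquad d\in\{0,1,2,3\},\quad \alpha,\theta,t\in[-e^L,e^L],$$

and let $\|g\|$ be the supremum of $|g|$ on $[-L,L]$. A *test* is a product $\prod_b g_b(u_b)$ over at most three distinct blocks, with $g_b\in\mathcal G$ and $\|g_b\|\le1$.

Changing $\alpha,\theta,t$ by at most $L^{-40}$ multiplies $g$ by $1+O(L^{-38})$. So the tests have a $\delta^2/10$-net, in the supremum norm, of size $e^{O(L)}$. Since $n\delta^4=L^2$, Hoeffding's inequality gives the following.

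> **(H)** For a sample of $n$ independent individuals, or of $n/2$ independent pairs, all satisfying (R1), the average of every test is within $\delta^2$ of its expectation, except with probability $e^{-\Omega(L^2)}$.

**Lemma 4.** *W.h.p. the initial population is $(\sigma_0,B_0)$-regular, with all $\gamma_b=0$.*

*Proof.* Every string has $|u_b|\le2\sqrt l$, so (R1) holds. By (H), it suffices to prove (R2) and (R3), with room to spare, for a uniformly random string.

A block has length $l_b=l/2^J+O(1)=\Omega(l^{5/6})$. By Hoeffding's inequality, w.h.p. every block satisfies

$$\sum_{j\in b}a_j^2/\sigma_0^2=1+O(l_b^{-1/2}\log l)=1+o(\eta).$$

This gives (R2).

The characteristic function of $u_b$ is $\prod_{j\in b}\cos(\omega a_j)$, where $\omega=t/\sigma_0$. For $|\omega|\le1$ it equals $\exp(-(1+o(\eta))t^2/2+O(t^4/l_b))$, and it is at most $e^{-t^2/3}$. It therefore differs from $e^{-t^2/2}$ by $o(\eta)e^{-t^2/8}$.

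For $1\le|\omega|\le2Q$ we have $|\mathbb Ee^{2i\omega a_j}|\le0.9$. Indeed, this modulus is $|\sin\omega/\omega|$ in the real model, and $|\sin\omega|/(Q|\sin(\omega/Q)|)$ in the integer model, where $Q\ge l$. Hence

$$\mathbb E\prod_{j\in b}\cos^2(\omega a_j)\le0.95^{\,l_b}.$$

The product of cosines is $l$-Lipschitz in $\omega$. Apply Markov's inequality on a grid of mesh $L^{-5}$. The product is then at most $2L^{-4}=o(\eta L^{-2})$ in modulus, for all these $\omega$ and all blocks, except with probability $L^{O(J)}0.95^{\,l/2^J}$.

By (2), the ratio $l/(2^JJ\log L)$ exceeds any given constant when $\beta$ is small. So this probability tends to zero. For the same reason $e^{-t^2/2}\le L^{-4}$ in this range. This proves (R3). ∎

### 4.2. Independence of the blocks

Fix a stage, and condition on a $(\sigma,B)$-regular population at its start, where $\sigma=\sigma_p$ and $B=B_p$. Renumber the populations of the stage as $P_0,\dots,P_K$.

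Blocks are inherited intact, so (R1) holds throughout the stage. Put $U=\sum_bu_b=S/\sigma$. The weight (1) is proportional to $e^{-h_kU^2/2}$, which lies in $[1-\delta,1]$.

Let $P_k'$ be the extended population of generation $k$. Let $\mathcal E_k$ be the event that the conclusion of (H) holds for the children and for the reduction in all generations before $k$, each time conditionally on the past. Then $\Pr(\mathcal E_K)\ge1-e^{-L}$.

Write $\nu_{b,k}$ for the distribution of $u_b$ in $P_k$, and put $\pi_k=\bigotimes_b\nu_{b,k}$. Let $D_k\le2$ be the supremum of $|P_k(f)-\pi_k(f)|$ over all tests.

**Lemma 5.** *On $\mathcal E_k$, if $k\ge L$, then $D_k=O(m\delta)$.*

*Proof.* A cut splits a test as $f=f_{\rm left}f_{\rm right}$. For $r<k$,

$$P_r'(f)=\tfrac12P_r(f)+\frac1{2(m-1)}\sum_{\rm cuts}P_r(f_{\rm left})P_r(f_{\rm right})+O(\delta^2). \tag{7}$$

Also $P_{r+1}(f)=P_r'(f)+O(\delta)$. Applied to single blocks, these relations give $\pi_{r+1}(f)=\pi_r(f)+O(\delta)$.

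Let $D_r^{(2)}\le D_r$ be the supremum over tests on at most two blocks. If a test involves more than one block, at least one cut separates its blocks. Therefore

$$D^{(2)}_{r+1}\le\Big(1-\frac1{2m}\Big)D^{(2)}_r+O(\delta),\qquad D_{r+1}\le\Big(1-\frac1{2m}\Big)D_r+\frac{D_r^{(2)}}{2m}+O(\delta).$$

Since $e^{-L/(4m)}\le\delta$, the first inequality gives $D_r^{(2)}=O(m\delta)$ for $r\ge L/2$. The second then gives the claim. ∎

### 4.3. Effect of the reduction operator

Define

$$\mu_{b,k}=P_k(u_b),\qquad y_{b,k}=\mu_{b,k}-P_k(U),\qquad w_{b,k}(u)=e^{-h_k(u-y_{b,k})^2/2}.$$

Thus $y_{b,k}$ is the value of $u_b$ that cancels the mean of the other blocks. We first show that a generation reweights block $b$ by $w_{b,k}$. We omit the index $b$ when it is fixed.

**Lemma 6.** *On $\mathcal E_k$ there is, for each block, a number $\Lambda_k\in(0,1]$ such that*

$$\Lambda_k\,\nu_k(g)=\nu_0(w_0\cdots w_{k-1}\,g)+O(L^{-9})\|g\|$$

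*for all $g(u)=u^de^{itu}$ with $d\le2$ and $|t|\le B\sigma$.*

*Proof.* Fix $r<k$. Write $U=(u_b-y_r)+V$, where $V=\sum_{b'\ne b}(u_{b'}-\mu_{b',r})$. By (4),

$$e^{-h_rU^2/2}=w_r(u_b)\big(1-h_r(u_b-y_r)V-h_rV^2/2\big)+O(\delta^2).$$

Multiply by $f(u_b)$, where $f=w_{r+1}\cdots w_{k-1}g$ or $f=1$, and average over $P'_r$. By (7), the leading term gives $\nu_r(w_rf)+O(\delta^2)\|f\|$.

The next two terms are linear combinations of tests, with coefficients of total modulus $O(\delta)\|f\|$. By (7), replacing $P'_r$ by $\pi_r$ in them costs $O(\delta D_r+\delta^2)\|f\|$. Under $\pi_r$, the variable $V$ is centred and independent of $u_b$. So

$$P'_r\big(fe^{-h_rU^2/2}\big)=\nu_r(w_rf)\big(1-h_r\pi_r(V^2)/2\big)+O(\delta D_r+\delta^2)\|f\|.$$

Divide by the same expression for $f=1$, and add the sampling error of the reduction:

$$\nu_{r+1}(f)=\frac{\nu_r(w_rf)}{\nu_r(w_r)}+O(\delta D_r+\delta^2)\|f\|.$$

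Put $\Lambda_r=\prod_{r'<r}\nu_{r'}(w_{r'})$. Take $f=w_{r+1}\cdots w_{k-1}g$, so that $\|f\|\le\|g\|$. Multiply by $\Lambda_{r+1}$ and sum over $r$. The main terms telescope. By Lemma 5, the errors add up to $O(L\delta+Km\delta^2)\|g\|=O(L^{-9})\|g\|$. ∎

The points $y_{b,r}$ depend on the run. If they wandered, the product of the weights could be too small for Lemma 6 to be useful. The next lemma shows that they settle down. Put

$$z_{b,k}=\frac1{\tau_k}\sum_{r<k}h_ry_{b,r},\qquad Z_k=\sum_bz_{b,k},\qquad v_{b,k}=\sqrt{\tau_k}\,(u_b-z_{b,k}),$$

and let $X$ be a standard normal variable.

**Lemma 7.** *There is an absolute constant $C_1$ such that, with $\epsilon=C_1m\sqrt\eta=o(1)$, the following hold on $\mathcal E_k$ for every block:*

- (a) $|\mu_{b,k}-z_{b,k}|\le C_1\sqrt\eta/\tau_k$;
- (b) $|Z_k|\le\epsilon/\tau_k$, *and* $|z_{b,k}-z_{b,r}|\le3\epsilon/\tau_r$ *for* $r\le k$;
- (c) *if $\tau_k\ge2$, $d\le2$ and $|t|\sqrt{\tau_k}\le B\sigma-L^2$, then*

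$$P_k\big(v_{b,k}^de^{itv_{b,k}}\big)=\mathbb E\big(X^de^{itX}\big)+O(\eta/\sqrt{\tau_k}).$$

*Proof.* We use induction on $k$. Put $e_{b,r}=\mu_{b,r}-z_{b,r}$ and $E_r=\sum_be_{b,r}$, so that $P_r(U)=Z_r+E_r$. By the induction hypothesis, $|\tau_rE_r|\le\epsilon$ for $r<k$.

Since $\sum_by_{b,r}=-(m-1)P_r(U)$, we have

$$\tau_{r+1}Z_{r+1}=(1-\lambda_r)\,\tau_rZ_r-\lambda_r\,\tau_rE_r,\qquad \lambda_r=(m-1)h_r/\tau_r\in[0,1].$$

As $Z_0=0$, it follows that $|\tau_rZ_r|\le\epsilon$ for $r\le k$. Hence, for $r<k$,

$$|y_{b,r}-z_{b,r}|=|e_{b,r}-P_r(U)|\le3\epsilon/\tau_r,$$

$$|z_{b,r+1}-z_{b,r}|=\frac{h_r}{\tau_{r+1}}|y_{b,r}-z_{b,r}|\le3\epsilon\Big(\frac1{\tau_r}-\frac1{\tau_{r+1}}\Big).$$

This proves (b). Since $z_{b,0}=0$, it also gives $|y_{b,r}|\le1$ and $|y_{b,r}-z_{b,k}|\le6\epsilon/\tau_r$.

Fix $b$. Let $y$ be the average of $y_0,\dots,y_{k-1}$ with weights $h_r$, and take $y=0$ if $k=0$. Then $|y|\le1$ and $z_k=(1-1/\tau_k)y$. Moreover

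$$w_0\cdots w_{k-1}=e^{-\Gamma/2}\,W,\qquad W(u)=e^{-(\tau_k-1)(u-y)^2/2},$$

where

$$\Gamma=\sum_{r<k}h_r(y_r-y)^2\le\sum_{r<k}h_r(y_r-z_k)^2\le36\epsilon^2\sum_{r<k}\frac{h_r}{\tau_r^2}\le72\epsilon^2.$$

By Lemma 12 of the Appendix, $\nu_0(w_0\cdots w_{k-1})=\Omega(1/L)$. Divide the formula of Lemma 6 by its case $g=1$. This gives

$$\nu_k(g)=\nu_0(Wg)/\nu_0(W)+O(L^{-8})\|g\|.$$

The error is $O(L^{-7})$ for $g(u)=u$. The functions in (c) are combinations of functions $u^{d'}e^{it'u}$ with total norm $O(L^4)$, so for them it is $O(L^{-4})$. Statements (a) and (c) now follow from Lemma 12, whose constants do not depend on $C_1$. ∎

### 4.4. Extinction of outliers

Lemma 7 controls averages. To recover (R1) on the next scale we need a bound for every individual.

**Lemma 8.** *Except with probability $2e^{-L}$, the event $\mathcal E_K$ holds and every individual of $P_K$ satisfies $|u_b-z_{b,K}|\le1/4$ for all $b$.*

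*Proof.* Condition on the run up to $P_{K/2}$. Put $z_b^*=z_{b,K/2}-Z_{K/2}/m$, and call $u_b-z_b^*$ the *deviation* of block $b$. The deviations of an individual sum to $U$.

Let $k\ge K/2$. On $\mathcal E_k$, Lemma 7 gives $|z_{b,k}-z_b^*|=o(1/L)$, and each deviation has mean square at most $2/L$ in $P_k$. Any sum of deviations over a set of blocks therefore has mean square at most $2m^2/L=o(1)$. On $\mathcal E_{k+1}$, (7) similarly gives $P'_k(U^2)\le3m^2/L$.

Fix $b$. Call an individual a *carrier* if its deviation in block $b$ exceeds $1/5$ in modulus, and let $N_k$ count the carriers in $P_k$. We have

$$u_b-z_b^*=\sum_{b'\le b}(u_{b'}-z_{b'}^*)+\sum_{b'\ge b}(u_{b'}-z_{b'}^*)-U.$$

So a carrier either has $|U|\ge1/15$, or has a proper prefix or suffix of blocks that contains $b$ and has total deviation at least $1/15$ in modulus.

In the second case, suppose the carrier is drawn as a parent. With probability at least $1/(2m)$, the cut isolates this piece and the complementary piece of the partner has total deviation at most $1/30$ in modulus. The child that inherits block $b$ from the carrier then has $|U|\ge1/30$.

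Each individual is drawn as a parent once on average, and each time it passes block $b$ to exactly one child. In either case, therefore, the carrier and these children have expected total weight at most $2(1-\Omega(h_k/m))$. On $\mathcal E_{k+1}$, the whole extended population has weight at least $2n(1-2h_km^2/L)$. Since $m^3=o(L)$,

$$\mathbb E\big[N_{k+1}\mathbf 1_{\mathcal E_{k+1}}\big]\le e^{-\Omega(h_k/m)}\,\mathbb E\big[N_k\mathbf 1_{\mathcal E_k}\big].$$

By (4), $\mathbb E[N_K\mathbf 1_{\mathcal E_K}]\le ne^{-\Omega(L^2/m)}$. A union bound over $b$ finishes the proof. ∎

### 4.5. Merging the blocks

*Proof of Proposition 3.* Assume the conclusion of Lemma 8. Replace $\gamma_b$ by $\gamma_b+\sigma(z_{b,K}-Z_K/m)$. These numbers still sum to zero. Give each merged block the sum of the numbers of its two halves.

If blocks $b$ and $b+1$ merge, the new variable on the scale $\sigma_{p+1}$ is

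$$u'=\frac{v_{b,K}+v_{b+1,K}}{\sqrt2}+\Delta,\qquad \Delta=\frac{\sqrt{2\tau_K}\,Z_K}{m},\qquad|\Delta|\le\frac1L.$$

Lemma 8 gives $|u'|\le\sqrt6L/4+1\le L$, which is (R1). Lemma 7(c) gives $P_K(u'^2)\le2+o(1)$, which implies (R2).

Let $|t|\le B_{p+1}\sigma_{p+1}$. Then $|t|\sqrt{\tau_K/2}\le B\sigma-L^2$, so Lemmas 5 and 7(c) give

$$P_K(e^{itu'})=e^{it\Delta}\big(e^{-t^2/4}+O(\eta/L)\big)\big(e^{-t^2/4}+O(\eta/L)\big)+O(m\delta).$$

This differs from $e^{-t^2/2}$ by $O(1/L)e^{-t^2/8}+O(\eta^2/L^2)$, which proves (R3). Here the diversity is restored: selection raised the error at high frequencies from $\eta/L^2$ to $O(\eta/L)$, and the merge has squared it.

Lemma 4 starts the induction, and the $J$ stages fail with total probability at most $2Je^{-L}$. By (6), $B_J\ge1.7Q$. ∎

*Proof of Theorem 1.* Apply Proposition 3 with $Q=10L/\sigma_J$. With one block, $\gamma_1=0$. By (R2) and (5), the average of $S^2$ in the final population is at most $3\sigma_J^2\le lL^{-2J}$. ∎

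*Proof of Theorem 2.* Let $L$ be the least even integer that is at least $\max\{l,\exp(6\kappa/\log(l/\kappa))\}$. If $\beta'$ is small, then $L^3\le Q\le e^{\beta l}$.

Let $J$ be the largest integer for which the value (5) satisfies $Q\sigma_J\ge10L$. Then $J\ge1$, and (4) gives $Q\sigma_J\le18L^2$. Also $L^J\le Q$, so

$$J\le\kappa/\log L\le\tfrac16\log(l/\kappa)\le\tfrac16\log_2(l/\log L).$$

Thus (2) holds and Proposition 3 applies.

Put $D=Q\sigma_J$, and let $s_0\in\{0,1\}$ be the common parity of the values $QS(x)$. By Fourier inversion and (R3), the proportion of the final population $P$ with $QS(x)=s_0$ is

$$\frac1{\pi D}\int_{-\pi D/2}^{\pi D/2}e^{-its_0/D}\,P\big(e^{itS/\sigma_J}\big)\,dt=\frac{\sqrt{2\pi}+o(1)+O(\eta D/L^2)}{\pi D}.$$

This is positive because $D\le18L^2$. ∎

## 5. Dependence on the schedule and on crossover

In this section the instance comes from the real model. The initial population is uniformly random and parents are drawn uniformly. The population size and the schedule may depend on $l$ but not on the instance. We fix an integer $A\ge1$ and consider runs that generate at most $l^A$ individuals.

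We regard SA as the case $n=1$ with the Metropolis rule in place of (1): a child $x'$ replaces its parent $x$ with probability $\min\{1,e^{(F(x')-F(x))/c_k}\}$.

**Theorem 9.** *Suppose that all temperatures are at least $l^{-A}$, and that the rules for crossover and mutation do not depend on the instance. Then w.h.p. every individual generated by the GA, or by SA, has $|S|>l^{-3A-3}$.*

**Theorem 10.** *Fix $\chi,\xi>0$. There is $C=C(A,\chi,\xi)$ such that the following holds for large $l$. Consider SA, or the GA without crossover and with any population size. Let each child arise by flipping the bits of its parent independently with probability $\chi/l$, and let the schedule be non-increasing. With probability at least $1-\xi$, every individual generated has $|S|>l^{-C\log\log l}$.*

The perturbation of the instance and the isolation of good solutions used below also appear, for other classes of algorithms, in [4, 11].

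### 5.1. Slow cooling

*Proof of Theorem 9.* Let $1/\theta$ be an integer, and obtain $\tilde a$ from $a$ by rounding $a_1$ down to a multiple of $\theta$. This changes each fitness by at most $l\theta$. At temperatures at least $c$, the runs on $a$ and $\tilde a$ can therefore be coupled so that each draw of the reduction differs with probability at most $2l\theta/c$.

The remainder $a_1-\tilde a_1$ is uniform on $[0,\theta]$, and it is independent of $\tilde a$ and of the run on $\tilde a$. So each individual of that run has true discrepancy at most $\varepsilon$ with probability at most $2\varepsilon/\theta$. The probability that the run on $a$ reaches $\varepsilon$ is thus at most

$$2l^A(l\theta/c+\varepsilon/\theta). \tag{8}$$

Take $c=l^{-A}$, $\theta=l^{-2A-2}$ and $\varepsilon=l^{-3A-3}$. ∎

### 5.2. No crossover

A *mask* $M$ is the random set of bits flipped by a mutation, and $x^M$ is the resulting string. At low temperature the discrepancy falls so quickly that few masks can be accepted afterwards. This leaves too few possible lineages to reach a very good solution. The following lemma, proved in the Appendix, supplies the rate of fall.

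**Lemma 11.** *There is $\rho=\rho(A,\chi,\xi)\in(0,1)$ such that, for large $l$, the following holds with probability at least $1-\xi/3$ over the instance. For all $x$ with $|S(x)|\le5$ and all $s\in[l^{-A},1]$,*

$$\Pr\nolimits_M\big(|S(x^M)|\le s\big)\ge\rho s.$$

*Proof of Theorem 10.* Put $\lambda=\log\log l$, $r=\lceil C'\lambda\rceil$ and $\varepsilon=l^{-3r}$, where $C'$ is chosen at the end. Call a string *good* if $|S|\le\varepsilon$. Other constants may depend on $A,\chi,\xi$ but not on $C'$. We draw masks for all generations, but assertions about populations concern only the generations of the run.

W.h.p. all masks of the run have size at most $\log l$, and $\sum_ja_j=(1/2+o(1))l$. We also assume the conclusion of Lemma 11.

*Step 1: the two phases.* Let $k_0$ be the first generation with $c_k\le l^{-6A}$. Use the coupling of Section 5.1 with $\theta=l^{-7A-2}$. W.h.p. the two runs agree up to and including the extended population of generation $k_0$, and by (8) no good string has appeared by then. If $k_0$ does not exist, we are done.

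Put $\zeta=l^{-2A}$. From generation $k_0$ on, a candidate whose discrepancy exceeds the least one in the extended population by more than $\zeta$ has relative weight at most $\exp(-l^{2A}/2)$. At a cost of $o(1)$ in probability, we may forbid the selection of such candidates.

Let $s_k=\max_{x\in P_k}|S(x)|$. For $k>k_0$, all discrepancies in $P_k$ lie in $[s_k-\zeta,s_k]$. The increases of $s_k$ over the rest of the run total at most $l^{-A}$.

Let $k_1$ be the first $k>k_0$ with $s_k\le5\log l$. Both parents and children in the generations $k_0<k<k_1$ have $|S|\ge3\log l-\zeta$, so none of them is good. We may therefore assume that $k_1$ exists.

*Step 2: descent to a bounded discrepancy.* For every $x$, at least $l/10$ positions satisfy $a_j\ge1/8$ and $x_jS(x)\ge0$. This is because the heavier side weighs at least $(1/4-o(1))l$.

Let $d\le\min\{\log l,|S(x)|/2\}$. A mask consisting of exactly $d$ such positions lowers the discrepancy by at least $d/4$. The probability of drawing such a mask is at least $e^{-2\chi}(\chi/(10d))^d$. This is $\Omega(1/n)$ for all

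$$1\le d\le d_0:=\max\{1,\lfloor\log n/(2A\lambda)\rfloor\}.$$

While $s_k\ge4$, take $d=\min\{d_0,\lfloor s_k/3\rfloor\}$. Each generation then lowers $s_k$ by at least $d/4-\zeta$ with probability bounded away from zero. Hence, for a deterministic $H=O(\log l/d_0+\lambda)$, w.h.p. $s_k\le5$ for all $k\ge k_2:=k_1+H$. Since $\log(n+1)$ is both $O(d_0\lambda)$ and $O(\log l)$,

$$(n+1)^{H+1}\le l^{O(\lambda)}. \tag{9}$$

*Step 3: few later masks can be accepted.* Let $j$ be a power of two, and suppose that $s=2\lambda/(\rho nj)$ is at most 1. By Lemma 11, the $j$ generations starting at $k_2$ produce a child with $|S|\le s$, except with probability $e^{-2\lambda}=(\log l)^{-2}$. There are $O(\log l)$ relevant powers of two. So w.h.p., for some constant $C_2$,

$$s_{k_2+j}\le\frac{C_2\lambda}{nj}\qquad\text{for all } j\ge1. \tag{10}$$

For $1\le j\le l^A/n$, call a nonempty mask $M$ of generation $k_2+j$ *light* if some signed sum of the numbers $2\tilde a_{j'}$, $j'\in M$, has modulus at most $3C_2\lambda/(nj)$. By (10), a child born after generation $k_2$ survives only if its mask is empty or light.

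Given the instance and the run up to $P_{k_1}$, the later masks are independent and have their original law. Averaging over the instance, a mask of generation $k_2+j$ is therefore light with probability $O(\lambda/(nj))\,\mathbb E2^{|M|}$, and $\mathbb E2^{|M|}\le e^\chi$. By Markov's inequality, with probability at least $1-\xi/3$ there are only $O(\lambda\log l)$ light masks.

Consequently, every individual born from generation $k_1$ on has the form $(x^{M'})^{M''}$, where:

- $x\in P_{k_1}$;
- $M'$ is a symmetric difference of at most one mask from each generation $k_1,\dots,k_2-1$;
- $M''$ is a symmetric difference of at most one mask from generation $k_2$, some light masks, and at most one further mask of the run from a generation after $k_2$.

By (9), there are at most $l^{C_3\lambda}$ choices of $x$ and of the indices of the masks, for some constant $C_3$.

*Step 4: none of these individuals is good.* Suppose first that $k_1=k_0+1$. Let $x$ range over the extended population of generation $k_0$ in the run on $\tilde a$. The resulting list of strings is independent of $a_1-\tilde a_1$. The probability that it has at most $2l^{C_3\lambda}$ members and contains a good string is at most $4l^{C_3\lambda}\varepsilon/\theta$. This is $o(1)$ if $C'$ is large.

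Suppose now that $k_1>k_0+1$. Every $x\in P_{k_1}$ then has $|S(x)|\ge3\log l-\zeta$. A good descendant has $|S(x^{M'})|\le5$, and so $\log l\le|M'|\le H\log l$. In particular $r\le|M'|\le l/2$.

W.h.p. no nonempty signed sum of at most $2r$ of the $a_j$ has modulus at most $\varepsilon$, since $2(2l+1)^{2r}\varepsilon=o(1)$. Distinct good strings then differ in more than $2r$ positions.

Condition on the instance, the run up to $P_{k_1}$, and the masks from generation $k_2$ on. Fix one choice of $x$ and of the indices. Given its size $d\in[r,l/2]$, the set $M'$ is uniformly distributed. Reveal $d-r$ of its elements, chosen at random. At most one completion gives a good string, so the probability of a good string is at most

$$\binom{l-d+r}{r}^{-1}\le l^{-r/2}.$$

A union bound with $C'=2C_3+2$ gives $o(1)$. The total failure probability is at most $2\xi/3+o(1)$. ∎

## 6. Conclusions

Every schedule that decreases to zero gives convergence in the limit [9], but schedules differ greatly in what they achieve in polynomial time. On random number partitioning, geometric cooling with a coarsening crossover reaches the Karmarkar–Karp bound. Logarithmic and polynomial cooling do not. At the standard mutation rate, neither do SA and the GA without crossover. The preservation of diversity, in the form (R3), is what allows the gain of one stage to be repeated in the next.

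Our proof needs the cut points to be thinned out, and we do not know whether a fixed crossover operator can achieve the same accuracy. The population sizes in (3) are far from practical. It also remains open whether Theorem 1 holds with mutation probability $\chi/l$, and whether Theorem 10 holds for all mutation probabilities.

## Appendix

**Lemma 12.** *Let $\nu$ be the distribution of a variable $u_b$ in a $(\sigma,B)$-regular population, with $B\sigma\ge2L^2$. Let $1\le\tau\le3L^2$ and $|y|\le1$. Put*

$$W(u)=e^{-(\tau-1)(u-y)^2/2},\qquad z=(1-1/\tau)y,\qquad v=\sqrt\tau(u-z),$$

*and $\nu^W(f)=\nu(Wf)/\nu(W)$. Then $\nu(W)=\Omega(\tau^{-1/2})$ and $\nu^W(u)=z+O(\sqrt\eta/\tau)$. If moreover $\tau\ge2$, $d\le2$ and $|t|\sqrt\tau\le B\sigma-L^2$, then*

$$\nu^W(v^de^{itv})=\mathbb E(X^de^{itX})+O(\eta/\sqrt\tau).$$

*All constants are absolute.*

*Proof.* Let $\varphi$ be the standard normal density. Then $\int W\varphi=\Theta(\tau^{-1/2})$, and $W\varphi$ is proportional to the normal density with mean $z$ and variance $1/\tau$.

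Suppose that $\tau\ge2$. By (R3) we can write

$$\nu(e^{isu})=e^{-s^2/2}+R_1(s)+R_2(s),$$

where $|R_1(s)|\le\eta e^{-s^2/8}$ everywhere, $|R_2|\le\eta L^{-2}$ on $[-B\sigma,B\sigma]$, and $|R_2|\le2$ elsewhere.

The inverse Fourier transform $\psi$ of $R_1$ satisfies $|\psi|,|\psi'|=O(\eta)$. Put $\alpha=\psi(y)/\varphi(y)=O(\eta)$. Then $|\psi(u)-\alpha\varphi(u)|=O(\eta|u-y|)$.

Let $g=v^de^{itv}W$. In the variable $\sqrt{\tau-1}\,(u-y)$, this is a character times a standard Gaussian times a polynomial with bounded coefficients. Its Fourier transform therefore has $L^1$ norm $O(1)$. Only $e^{-\Omega(L^2)}$ of this norm lies at distance more than $L^2$ from the frequency $t\sqrt\tau$. So $R_2$ contributes $O(\eta/L^2)=O(\eta/\tau)$ to $\nu(g)$.

Since $\int|g(u)|\,|u-y|\,du=O(1/\tau)$, we obtain

$$\nu(g)=(1+\alpha)\int g\varphi+O(\eta/\tau).$$

The case $d=t=0$ gives the bound on $\nu(W)$. Dividing by this case gives the last assertion. Taking $d=1$ and $t=0$ then gives the mean.

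Now suppose that $\tau<2$. We have $W(u)=\mathbb Ee^{i\sqrt{\tau-1}\,X(u-y)}$. So (R3) gives

$$\nu(We^{isu})=\int We^{isu}\varphi\,du+O(\eta)\qquad(|s|\le1).$$

The case $s=0$ bounds $\nu(W)$. For the mean, use $|u-\sin(su)/s|\le su^2$ with $s=\sqrt\eta$, together with (R2). ∎

*Proof of Lemma 11.* Take $k$ disjoint groups of $g=\lfloor l/k\rfloor$ positions, where $k$ is a large constant chosen at the end. With probability bounded below in terms of $k$ and $\chi$, the mask consists of exactly one position from each group. Condition on this event. Then

$$Y:=S(x^M)=S(x)-2\sum_{r=1}^kY_r,$$

where the $Y_r$ are independent, and $Y_r$ is uniform on the values $a_jx_j$ in group $r$. Let $\phi_r$ be its characteristic function, and put $T=l^{A+1}$. We need two bounds that hold for all $x$ at once.

First, w.h.p. there is an absolute constant $c>0$ such that

$$|\phi_r(t)|\le e^{-c\min\{t^2,1\}}\qquad(|t|\le T). \tag{11}$$

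For $|t|\le1$ this follows from $|Y_r|\le1$ and $\operatorname{Var}Y_r\ge\operatorname{Var}|Y_r|=1/12+o(1)$.

For $|t|\ge1$, the number $|\phi_r(t)|$ is at most the length of the average of the vectors $(\cos ta_j,|\sin ta_j|)$ over the group. By Hoeffding's inequality on a fine grid, this average is w.h.p. within $o(1)$ of its expectation for all $|t|\le T$. The expectation is the mean of a nonconstant unit vector, is continuous in $t$, and tends to $(0,2/\pi)$ at infinity. Its length is therefore bounded away from 1 on $|t|\ge1$. This proves (11).

Second, let $q=A+2$, and let $Y_r'$ be independent copies of the $Y_r$. The Fourier transform of $(1-T|u|)_+$ is nonnegative, and it is at least $0.9/T$ on $[-T,T]$. Hence

$$\int_{-T}^T\prod_{r\le q}|\phi_r|^2\,dt\le7T\,\Pr\Big(\Big|\sum_{r\le q}(Y_r-Y_r')\Big|\le\frac1T\Big).$$

For every $x$, the probability on the right is at most the proportion of $2q$-tuples of positions for which *some* choice of signs gives a sum of modulus at most $1/T$. Apart from a proportion $g^{-q}$, each tuple contains a position that occurs only once. So the expectation of this proportion over the instance is at most $g^{-q}+2\cdot4^q/T$.

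Apply Markov's inequality to the first $q$ groups and to the next $q$ groups, and then use Cauchy–Schwarz. With probability at least $1-\xi/4$, for all $x$,

$$\int_{-T}^T\prod_{r\le2q}|\phi_r|\,dt\le C_4, \tag{12}$$

where $C_4$ depends on $A$ and $\xi$ but not on $k$.

Fix a Schwartz function $\psi\le\mathbf 1_{[-1,1]}$ with $\int\psi>0$ and with compactly supported transform $\hat\psi$. For example, take $\psi(u)=(1-u^2)\vartheta(Ru)^2$ with $R$ large, where $\vartheta$ is a nonzero real Schwartz function with $|\vartheta|\le1$ and compactly supported transform. Then

$$\Pr(|Y|\le s)\ge\frac s{2\pi}\int\hat\psi(st)\,\mathbb Ee^{itY}\,dt,$$

and the integrand vanishes for $|t|\ge T/2$.

The mean of $Y$ is $S(x)+o(1)$, because $\sum_r\mathbb EY_r=(S(x)+O(k))/g$. Its variance $V$ is $\Theta(k)$. We split the integral into three ranges.

- For $|t|\le k^{-2/5}$, we have $\mathbb Ee^{itY}=\exp(-Vt^2/2+O(k^{-1/5}))$ and $\hat\psi(st)=\hat\psi(0)+O(k^{-2/5})$.
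- The range $k^{-2/5}\le|t|\le1/2$ contributes $O(e^{-ck^{1/5}})$, by (11).
- The range $|t|\ge1/2$ contributes $O(C_4e^{-c(k-2q)})$, by (11) and (12).

For a sufficiently large constant $k$, the integral is therefore at least $\frac12\hat\psi(0)\sqrt{2\pi/V}$, uniformly in $x$ and $s$. ∎
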